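# Density Problem for Müntz Spaces and Dot Product Kernels on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the powers $x^{\lambda_k}$, with $0<\lambda_k\uparrow\infty$, span a dense space on a given compact set $X\subset[0,\infty)$. For integer exponents this is the density problem for dot product kernels in one variable. We introduce an explicit condition that compares a logarithmic potential with a weighted length along an increasing sequence in $X$. For every compact set and every such exponent sequence, the condition is necessary and sufficient for the failure of density, up to replacing $\lambda_k$ by $M\lambda_{Mk}$ with an absolute constant $M$. For self-similar Cantor sets generated by increasing similarities with ordered pieces, the ternary set among them, no replacement is needed, and we obtain a complete Müntz theorem. As a consequence, we characterize the dot product kernels with dense reproducing kernel Hilbert space on these sets and on the corresponding unions of spheres in $\mathbb R^n$.

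## 1. Introduction

A kernel learning algorithm approximates an unknown function by elements of the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a Mercer kernel $K$ on a compact input space $X$. It can approximate every continuous function uniformly only if $\mathcal H_K$ is dense in $C(X)$. The *density problem* asks for which pairs $(K,X)$ this happens; see [1–3].

Zhou [1] considered two families of kernels. For a nonzero square integrable convolution kernel, density holds on every compact set, a result whose general form he credits to Micchelli. For a dot product kernel
$$K(x,y)=\sum_{j\ge0}a_j(x\cdot y)^j,\qquad a_j\ge0, \tag{1}$$
he reduced the problem to the density of the monomials with degrees in $J=\{j:a_j>0\}$. On $[0,1]$, Müntz's theorem then gives the answer: $a_0>0$ and $\sum_{j\in J\setminus\{0\}}1/j=\infty$.

For the second family the input space matters. Let $X\subset[0,\infty)$ be compact, and let $C_0(X)$ consist of the continuous functions on $X$ that vanish at $0$ if $0\in X$. We call a strictly increasing sequence $\Lambda=(\lambda_k)_{k\ge1}$ of positive numbers *complete on $X$* if $\operatorname{span}\{x^{\lambda_k}\}$ is dense in $C_0(X)$.

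Borwein and Erdélyi [4] proved that completeness is equivalent to $\sum1/\lambda_k=\infty$ whenever $X$ has positive Lebesgue measure. The recent paper [5] shows that this equivalence fails on every compact null set. This answers a question of Erdélyi, who had singled out the Cantor set. Countable sets are discussed in [6, Section 3.6]. These results tell us where Müntz's condition is the right one. We know of no earlier condition that replaces it for all exponent sequences on a general null set, or even on the Cantor set.

Our first aim is to supply such a condition.

**Definition 1.** An *exponent sequence* is a nondecreasing sequence $\Lambda=(\lambda_k)_{k\ge1}$ of positive numbers tending to infinity. For real numbers $t_0<t_1<\cdots$, put
$$\varphi_k=\sum_{i=1}^k\lambda_i(t_i-t_{i-1}),\qquad U_k=\sum_{i\ge1,\ i\ne k}\log^+\frac{i}{\lambda_i|t_k-t_i|}. \tag{2}$$
We say that $X$ *carries* $\Lambda$ if there are points $0<x_0<x_1<\cdots$ in $X$ such that $t_k=\log x_k$ satisfy
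$$\sup_{k\ge0}\,(k+U_k-\varphi_k)<\infty. \tag{3}$$
For $M\in\mathbb N$, the sequence $\Lambda^{[M]}=(M\lambda_{Mk})_{k\ge1}$ is called a *thinning* of $\Lambda$.

The length $\varphi_k$ measures the growth forced on an approximant that passes through the points before $t_k$. The potential $U_k$ measures what the approximant saves where points cluster.

In Section 4 we prove, for every compact $X\subset[0,\infty)$, every strictly increasing exponent sequence, and $M=10^4$, that
$$\begin{aligned}\Lambda\text{ is not complete on }X&\ \Longrightarrow\ X\text{ carries }\Lambda^{[M]},\\ X\text{ carries }\Lambda&\ \Longrightarrow\ \Lambda^{[M]}\text{ is not complete on }X.\end{aligned}$$
No regularity of the set or of the exponents is assumed. The proof rests on upper and lower estimates for interpolation by exponentials, given in Sections 2 and 3.

Our second aim is to remove the thinning for self-similar Cantor sets. This is done in Section 5, and the consequences for kernels are drawn in Section 6. The following example illustrates the outcome.

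**Example 2.** Let $X$ be the ternary Cantor set and $d=\log2/\log3$. Let $K$ be given by (1) with $\sum a_j<\infty$, $a_0>0$, and $J\setminus\{0\}=\{\lambda_1<\lambda_2<\cdots\}$. Then $\mathcal H_K$ is dense in $C(X)$ if and only if $X$ does not carry $\Lambda$. When $\lambda_k/k$ is nondecreasing, this is equivalent to
$$\sum_{k\ge1}k^{d-1}\lambda_k^{-d}=\infty. \tag{4}$$
For instance, $\lambda_k=k\lceil\log^\beta(k+1)\rceil$ with $\beta>0$ gives density exactly when $\beta\le\log3/\log2$. For general $\Lambda$, condition (4) is necessary but not sufficient.

## 2. Interpolation by Exponentials

For $\alpha,z\in\mathbb R^N$ and a Haar distributed unitary matrix $W$, set
$$\Phi_N(\alpha,z)=\mathbb E\exp\operatorname{tr}\big(W\operatorname{diag}(\alpha)W^*\operatorname{diag}(z)\big),\qquad\Phi_0=1.$$
This function is positive and analytic. It is symmetric in the entries of each argument, and $\Phi_N(\alpha,z)=\Phi_N(z,\alpha)=\Phi_N(-\alpha,-z)$. The formula of Harish-Chandra and Itzykson–Zuber [7, 8] states that
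$$\det(e^{\alpha_iz_j})_{i,j=1}^N=\frac{\prod_{i<j}(\alpha_j-\alpha_i)(z_j-z_i)}{1!\,2!\cdots(N-1)!}\,\Phi_N(\alpha,z). \tag{5}$$

For $\alpha\in\mathbb R^{N+1}$ and $z\in\mathbb R^N$, write $s(t;\alpha,z)=\partial_t\log\Phi_{N+1}(\alpha,(t,z))$. This is a weighted average of a diagonal entry of $W\operatorname{diag}(\alpha)W^*$, so
$$\min\alpha\le s(t;\alpha,z)\le\max\alpha. \tag{6}$$

**Definition 3.** The *remainder* with exponents $0<\gamma_1\le\dots\le\gamma_N$ and nodes $z_1,\dots,z_N$ is
$$G(t;\gamma,z)=\frac{\prod_{i=1}^N\gamma_i(z_i-t)}{N!}\cdot\frac{\Phi_{N+1}((0,\gamma),(t,z))}{\Phi_N(\gamma,z)}. \tag{7}$$
We write $G_p$ for the remainder formed with the first $p$ exponents and nodes, with $G_0=1$.

Suppose the exponents are distinct and the nodes are distinct. By (5), $G$ is then the unique function in $1+\operatorname{span}\{e^{\gamma_it}\}$ that vanishes at the nodes. Formula (7) extends it continuously to repeated exponents and nodes. It is unchanged when $t$ and the nodes are translated together.

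The next lemma collects consequences of Descartes' rule: a real exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes. The monotonicity in the exponents is a form of the comparison theorem of Pinkus and Smith [9], which is also a main tool in [4].

**Lemma 4.** *The following statements hold.*

(i) *The function $s(t;\alpha,z)$ is nondecreasing in each entry of $\alpha$.*

(ii) *For nodes in any order, with $z'=(z_1,\dots,z_{p-1})$,*
$$G_p(t)=G_{p-1}(t)\Big(1-\exp\Big\{-\int_t^{z_p}\delta_p\Big\}\Big), \tag{8}$$
*where*
$$\delta_p=s(\,\cdot\,;(\gamma_1,\dots,\gamma_p),z')-s(\,\cdot\,;(0,\gamma_1,\dots,\gamma_{p-1}),z')\ge0.$$

(iii) *The quantity $|G(t;\gamma,z)|$ does not increase when an exponent is lowered, or when a node is moved toward $t$ without crossing it.*

(iv) *If $\alpha_0\le\dots\le\alpha_N$, exactly $k$ nodes lie to the left of $t$, and none equals $t$, then*
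$$\alpha_k-\sum_{z_j<t}\frac1{t-z_j}\le s(t;\alpha,z)\le\alpha_k+\sum_{z_j>t}\frac1{z_j-t}. \tag{9}$$

*Proof.* By continuity we may take the exponents distinct and the nodes distinct.

(i) It suffices to raise one entry $\alpha_i$ of $\alpha_0<\dots<\alpha_N$ to a value $\tilde\alpha_i$ below the next entry. Let
$$q(t)=\prod_j(t-z_j)\,\Phi_{N+1}(\alpha,(t,z)),$$
and define $\tilde q$ in the same way from the raised exponents. Each is a sum of $N+1$ exponentials, has $N$ zeros, and is positive for large $t$. Hence its coefficients alternate, and the coefficient of $e^{\tilde\alpha_it}$ in $\tilde q$ has sign $(-1)^{N-i}$.

Fix a point $t^*$ that is not a node, and put $h=\tilde q-cq$ with $c=\tilde q(t^*)/q(t^*)$. This sum has $N+2$ exponents and $N+1$ distinct zeros. So its coefficients alternate and its zeros are simple. It has $N-i$ exponents above $\tilde\alpha_i$, so its top coefficient is positive. Therefore $h/q$ has the sign of $t-t^*$. Thus $\tilde q/q$ is increasing, which proves (i).

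(ii) The difference $G_{p-1}-G_p$ lies in the span of $e^{\gamma_1t},\dots,e^{\gamma_pt}$ and vanishes on $z'$. It is therefore a multiple of $\prod_{j<p}(z_j-t)\,\Phi_p((\gamma_1,\dots,\gamma_p),(t,z'))$. Its quotient by $G_{p-1}$ has logarithmic derivative $\delta_p$ and equals $1$ at $z_p$. This gives (8), and $\delta_p\ge0$ by (i).

(iii) The statement on nodes follows from (8), since $\delta_N$ does not depend on $z_N$ and $G$ is symmetric in the nodes. If $\gamma\le\tilde\gamma$ termwise, then $G(t;\tilde\gamma,z)/G(t;\gamma,z)$ is nondecreasing by (i), and it tends to $1$ as $t\to-\infty$.

(iv) Adding a constant to all entries of $\alpha$ adds it to $s$, so assume $\alpha_0=0$. Order the nodes increasingly. By (8), $G_N/G_k$ is positive and nonincreasing near $t$. Taking logarithmic derivatives in (7) and applying (6) to $G_k$ gives the upper bound. The lower bound follows from $s(t;\alpha,z)=-s(-t;-\alpha,-z)$. □

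## 3. Estimates for the Remainder

We estimate $G$ for exponents grouped into blocks whose values and lengths both grow geometrically.

**Definition 5.** An exponent sequence $\gamma$ is a *block sequence* if $\gamma_i=R_j$ for $N_{j-1}<i\le N_j$, where $R_0=N_0=0$, $R_j\ge2R_{j-1}$, and $N_j\ge2N_{j-1}+1$.

**Lemma 6.** *For every exponent sequence $\Lambda$ there is a block sequence with $\lambda_i\le\gamma_i\le2\lambda_{2i}$ for all $i$.*

*Proof.* Define recursively $R_j=2\lambda_{2N_{j-1}+1}$ and $N_j=\#\{i:\lambda_i\le R_j\}$. Then $N_j\ge2N_{j-1}+1$ and $R_{j+1}\ge2\lambda_{N_j+1}>2R_j$. For $N_{j-1}<i\le N_j$ we have $\lambda_i\le R_j\le2\lambda_{2i}$. □

When $\varphi_k$ is formed with a block sequence, summation by parts gives $\varphi_k=\sum_{j:N_{j-1}<k}(R_j-R_{j-1})(t_k-t_{N_{j-1}})$. Hence
$$\varphi_k\le\sum_{j:\,N_{j-1}<k}R_j(t_k-t_{N_{j-1}})\le2\varphi_k. \tag{10}$$

**Proposition 7.** *Let $\gamma$ be a block sequence and $z_1<\dots<z_N$. Suppose that $t$ is not a node and that exactly $k$ nodes lie to its left. Then for $k\le m\le N$,*
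$$\log|G_N(t)|\le3m+2\sum_{j:\,N_{j-1}<k}R_j(t-z_{N_{j-1}+1})-\sum_{i=1}^m\log^+\frac{i}{\gamma_i|t-z_i|}. \tag{11}$$

*Proof.* By (8), $|G_N(t)|\le|G_m(t)|$. For each $j$ with $N_{j-1}<m$, put $p=N_{j-1}$, $q=\min(N_j,m)$, and $Q=G_q/G_p$. Set
$$\epsilon=q/R_j,\qquad u=(t-z_{p+1})^+,\qquad x=\min(t,z_{p+1})-\epsilon.$$
Then $0\le Q(x)\le1$ by (8). By (6) and (7), the quotient of $Q$ by $\prod_{p<i\le q}(z_i-\cdot)$ has logarithmic derivative at most $R_j$. Since $t-x=u+\epsilon$,
$$|Q(t)|\le e^{q+R_ju}\prod_{p<i\le q}\frac{|z_i-t|}{z_i-x}.$$

A factor with $z_i>t$ is at most $\min(1,|z_i-t|/\epsilon)$. A factor with $z_i<t$ is at most the same quantity times $e^{u/\epsilon}$. As $\epsilon\ge i/\gamma_i$, we get
$$\log|Q(t)|\le q+2R_ju-\sum_{p<i\le q}\log^+\frac{i}{\gamma_i|t-z_i|}.$$
Now sum over $j$. The numbers $q$ add up to at most $3m$. □

The lower estimate has to collect the growth from all the blocks without losing a factor $e^{N}$ at each of them. We achieve this by passing to a minor of the random matrix in the definition of $\Phi$.

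**Proposition 8.** *Let $0=R_0<R_1<\dots<R_L$ with $R_j\ge2R_{j-1}$. Let $\gamma$ take the value $R_j$ exactly $m_j$ times, $1\le j\le L$. Put $P_j=m_1+\dots+m_j$, $P_0=0$ and $N=P_L$, and assume $4m_j\ge P_j+1$. Let $z_1\le\dots\le z_N\le b$ with $b\ge0$, and set $u_j=(-z_{P_{j-1}+1})^+$. Then*
$$|G(0;\gamma,z)|\ge\frac{\prod_i\gamma_i|z_i|}{N!}\exp\Big\{\frac1{16}\sum_{j=1}^LR_ju_j-R_Lb-32N\Big\}. \tag{12}$$

*Proof.* Let $H=W\operatorname{diag}(0,\gamma)W^*$. Let $H'$ be obtained by deleting the first row and column, and let $\mu$ be its vector of eigenvalues. The law of $H'$ is unitarily invariant, so
$$\Phi_{N+1}((0,\gamma),(0,z))=\mathbb E\,\Phi_N(\mu,z).$$
By (7) and Jensen's inequality, it suffices to show that $\mathbb E\log\big(\Phi_N(\mu,z)/\Phi_N(\gamma,z)\big)$ is at least the expression in braces in (12).

Cramer's rule gives
$$\frac{\det(x-H')}{\det(x-H)}=\sum_{l=0}^L\frac{w_l}{x-R_l}.$$
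Here $w_l$ is the sum of the squared moduli of those entries in the first row of $W$ that correspond to the eigenvalue $R_l$. Almost surely all $w_l$ are positive. Thus $\mu$ arises from $\gamma$ by lowering one copy of each $R_j$ to the zero $\xi_j\in(R_{j-1},R_j)$ of this rational function. At that zero,
$$\frac{w_j}{R_j-\xi_j}\le\frac{w_0+\dots+w_{j-1}}{\xi_j-R_{j-1}},$$
so $R_j-\xi_j\ge(R_j-R_{j-1})\,w_j/(w_0+\dots+w_j)$. The entries of the first row are exchangeable. Hence
$$\mathbb E(R_j-\xi_j)\ge\frac{m_j}{P_j+1}\cdot\frac{R_j}2\ge\frac{R_j}8. \tag{13}$$

We lower the coordinates one at a time, in the order $j=1,\dots,L$. Suppose the $j$th moving coordinate has the value $x\in(\xi_j,R_j)$. Then exactly $P_{j-1}$ other coordinates lie below it. Apply (6) and (9) with the two arguments of $\Phi_N$ interchanged. They show that the derivative of $\log\Phi_N$ in this coordinate is at most $b$, and also at most
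$$z_{P_{j-1}+1}+\sum_{l\ge j}\frac{m_l}{R_l-x}.$$
For $x\le\frac{15}{16}R_j$, the latter is at most $b-u_j+T_j$, where $T_j=16\sum_{l\ge j}m_l/R_l$.

The $j$th move therefore adds to $\log\Phi_N$ at least
$$-b(R_j-R_{j-1})+u_j\big(\tfrac{15}{16}R_j-\xi_j\big)-R_jT_j.$$
Take expectations, use (13), and sum over $j$. Since $\sum_jR_jT_j\le32N$, this proves (12). □

## 4. Density on Arbitrary Compact Sets

Two properties of Definition 1 will be used repeatedly.

First, if $X$ carries $\Lambda$, then it carries every termwise larger exponent sequence, with the same points.

Second, (3) implies $k\le C+\varphi_m+\lambda_k(\sup_it_i-t_m)$ for $k\ge m$, and so $k/\lambda_k\to0$. Whenever $k/\lambda_k\to0$, every $U_k$ is finite. In that case (3) need only be checked for large $k$, and finitely many of the points may be chosen freely, subject to their order.

We can now prove the main result.

**Theorem 9.** *Let $X\subset[0,\infty)$ be compact, let $\Lambda$ be an exponent sequence, and let $M=10^4$.*

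(1) *If $\Lambda$ is strictly increasing and not complete on $X$, then $X$ carries $\Lambda^{[M]}$.*

(2) *If $X$ carries $\Lambda$, then no strictly increasing sequence $\Lambda'\ge\Lambda^{[M]}$ is complete on $X$.*

*In particular, all thinnings of a strictly increasing $\Lambda$ are complete on $X$ if and only if $X$ carries none of them.*

*Proof.* Let $\gamma$ be the block sequence of Lemma 6. Throughout the proof, $\varphi_k$ and $U_k$ are formed with $\gamma$.

*Proof of* (1). There is a nonzero finite signed measure $\nu$ on $X\setminus\{0\}$ that annihilates all $x^{\lambda_k}$. The function $\mu\mapsto\int x^\mu\,d\nu$ is analytic for $\operatorname{Re}\mu>0$. By Weierstrass' theorem it is not identically zero. So for some $\mu\in(0,\lambda_1)$, the function $x^\mu$ has distance $\delta>0$ from $\operatorname{span}\{x^{\lambda_k}\}$ in $C(X)$. In particular, $X$ is infinite.

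For each $N$, choose points $x_0<\dots<x_N$ of $X$ that maximize the modulus of the interpolation determinant of $x^\mu,x^{\lambda_1},\dots,x^{\lambda_N}$. The maximum is positive, so $x_0>0$. Put $t_k=\log x_k$. Fix $k$, and list the $t_i$ with $i\ne k$ as $z_1<\dots<z_N$.

The function
$$x^\mu\,G\big(\log x;(\lambda_i-\mu)_{i\le N},z\big)$$
differs from $x^\mu$ by an element of the span. It is also a constant multiple of the determinant with $x_k$ replaced by $x$. Its modulus on $X$ is therefore largest at $x_k$, and is at least $\delta$ there.

For $k=0$, formula (8) gives $|G(t_0)|\le1$, so $x_0^\mu\ge\delta$. Thus all the points stay in a fixed compact subset of $X\setminus\{0\}$. By Lemma 4(iii) we may raise the exponents to $\gamma_i$. Then (10) and (11) give, for $k\le m\le N$,
$$\sum_{i=1}^m\log^+\frac{i}{\gamma_i|t_k-z_i|}\le3m+4\varphi_k+C_0, \tag{14}$$
with $C_0\ge0$ independent of $k$, $m$ and $N$.

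A diagonal subsequence in $N$ yields an infinite sequence $(t_k)$ in $\log(X\setminus\{0\})$ that satisfies (14) for all $m\ge k$. It is strictly increasing, because the left side of (14) is finite.

Take $m=k\ge1$. Since $\gamma_i(t_k-t_{i-1})\le\varphi_k$ and $k!\ge(k/e)^k$, we obtain
$$k\log\frac{k}{e\varphi_k}\le3k+4\varphi_k+C_0.$$
Put $A=e^6$. If $k\ge A\varphi_k$, this inequality forces $k\le C_0$. Hence in all cases
$$k\le A\varphi_k+C_0. \tag{15}$$

Next take $m=\lfloor2A\varphi_k+2C_0\rfloor\ge k$. For $i>m$, (15) gives
$$A\gamma_i(t_i-t_k)\ge A(\varphi_i-\varphi_k)\ge i/2.$$

Now form the quantities $\varphi'_k,U'_k$ in (2) with the sequence $\gamma'_i=8A\gamma_{2i}$. The terms of $U'_k$ with $i>m$ vanish. The remaining terms are bounded by terms of (14); for $1\le i<k$ we use $t_i=z_{i+1}$ and $i/\gamma_i'\le(i+1)/\gamma_{i+1}$. Therefore
$$k+U'_k\le(7A+4)\varphi_k+O(1)\le\varphi'_k+O(1).$$
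So $X$ carries $\gamma'$. Since $\gamma_i'\le16A\lambda_{4i}\le M\lambda_{Mi}$, it carries $\Lambda^{[M]}$.

*Proof of* (2). The set $X$ carries $\gamma$. So there are points $t_k$ and a constant $C\ge1$ with
$$k+U_k\le B_k:=\varphi_k+C\qquad(k\ge0). \tag{16}$$

*Step 1: choice of nodes and exponents.* For $j\ge1$, let $m_j=\lceil(N_j-N_{j-1})/2\rceil$ and $P_j=m_1+\dots+m_j$. Let $I_j$ consist of the last $m_j$ integers in $(N_{j-1},N_j]$, and put $I_0=\{0\}$ and $P_0=0$. Then
$$N_j/2\le P_j\le N_j,\qquad4m_j\ge P_j+1,\qquad\min I_j\ge N_j/2.$$
Put $D=2400$, and let $\Gamma$ take the value $DR_j$ exactly $m_j$ times. Then $\Gamma_i\le D\gamma_{2i}\le M\lambda_{Mi}$.

Fix $h\ge1$ and let $I=I_0\cup\dots\cup I_h$. For $k\in I$, let $G^{(k)}$ be the remainder with exponents $\Gamma_1,\dots,\Gamma_{P_h}$ and nodes $t_p$, $p\in I\setminus\{k\}$. We claim that
$$|G^{(k)}(t_k)|\ge ce^{k},\qquad\text{with }c>0\text{ independent of }h\text{ and }k. \tag{17}$$

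The claim implies (2), as follows. By Lemma 4(iii), (17) remains true with the distinct exponents $\lambda_i'$ in place of $\Gamma_i$. The functions $G^{(k)}/G^{(k)}(t_k)$ then form the Lagrange basis of $\operatorname{span}\{1,e^{\lambda'_it}:i\le P_h\}$. Let $f\in1+\operatorname{span}\{e^{\lambda_i't}:i\le P_h\}$. Comparing constant terms in its Lagrange expansion gives
$$1=\sum_{k\in I}\frac{f(t_k)}{G^{(k)}(t_k)}\le\frac2c\sup_k|f(t_k)|.$$
Since $h$ is arbitrary, a function of $C_0(X)$ that equals $1$ on $X\cap[x_0,\infty)$ is not in the closed span of the $x^{\lambda_i'}$.

*Step 2: near and far nodes.* Let $k\in I_{j_0}$ and $B=B_k$. Translate so that $t_k=0$, and put $y_j=t_{\min I_j}$. Let $L$ be the largest $j\in[j_0,h]$ with $R_jy_j\le B$. It exists because $y_{j_0}\le0$. We call the nodes from $I_0,\dots,I_L$ *near* and the others *far*. There are $P_L$ near nodes.

For $j>j_0$, (16) gives $N_j/2\le B_{\min I_j}\le B+R_jy_j$. Also $N_{j_0}\le2k\le2B$. Hence
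$$N_L\le4B. \tag{18}$$

Suppose $L<h$. Put $d_{L+1}=y_{L+1}$ and $d_j=y_j-y_{j-1}$ for $j>L+1$. Since $B<R_{L+1}d_{L+1}$, (16) gives, for $j>L$,
$$N_j/2\le B+\sum_{l=L+1}^jR_ld_l\le2\sum_{l=L+1}^jR_ld_l.$$
Thus $N_j/R_j\le4\sum_{l=L+1}^j2^{l-j}d_l$. Summation gives
$$\sum_{l=L+1}^jN_l/R_l\le8y_j. \tag{19}$$

We now move the positive nodes toward $0$. By Lemma 4(iii), this does not increase $|G^{(k)}(0)|$. A positive near node $t_p$ is moved to $\min(t_p,B/R_L)/D$. All nodes from $I_j$ with $j>L$ are moved to
$$Y_j=\frac{y_{L+1}}2+\frac{12}D\sum_{l=L+1}^j\frac{N_l}{R_l}.$$
By (19), $Y_j\le y_j$. Put $Y_L=y_{L+1}/2$. No near node exceeds $Y_L$, so the order of the nodes is preserved. We number the moved nodes increasingly and use (8).

*Step 3: the far nodes.* Let $j>L$ and $P_{j-1}<p\le P_j$. Put $\Delta=Y_j-Y_{j-1}=12N_j/(DR_j)$. Each point in the middle third of $(Y_{j-1},Y_j)$ has exactly $P_{j-1}$ nodes to its left, and its distance from every node is at least $\Delta/3$. Applying (9) to the two terms of $\delta_p$ gives there
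$$\delta_p\ge D(R_j-R_{j-1})-3p/\Delta\ge DR_j/2-3p/\Delta.$$
Consequently $\int_0^{Y_j}\delta_p\ge2N_j-p\ge p$. The product of all far factors in (8) is therefore at least $1-\sum_{p\ge1}e^{-p}>1/3$.

If $L=0$, then $k=0$ and there are no near nodes, so (17) is proved. Assume from now on that $L\ge1$.

*Step 4: the near nodes.* Apply Proposition 8 with the values $DR_1,\dots,DR_L$ and $b=B/(DR_L)$. For $1\le j\le j_0$, the node in position $P_{j-1}+1$ is $t_{N_{j-1}}$. By (10) and (18), the expression in braces in (12) is at least
$$D\varphi_k/16-B-128B.$$

It remains to bound the product in (12). The node coming from $p\in I_j$, $1\le j\le L$, is paired with an exponent at least $DR_j=D\gamma_p$. If this node is positive and $j<L$, then $t_p<y_L\le B/R_L$, so it has only been divided by $D$. In every case, therefore, its factor is at least
$$\min(\gamma_p|t_p|,B)\ge\frac p4\exp\Big\{-\log^+\frac p{\gamma_p|t_p|}\Big\},$$
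where we used (18). The node $t_0$, if present, gives a factor at least $\gamma_1(t_1-t_0)$.

The indices $p$ are at least $P_L-1$ distinct positive integers, so their product is at least $(P_L-1)!$. Hence the fraction in (12) is at least
$$c_1\,4^{-P_L}P_L^{-1}e^{-U_k}\ge c_1e^{-13B},\qquad c_1=\min\{1,\gamma_1(t_1-t_0)\}.$$
Altogether,
$$\log|G^{(k)}(t_k)|\ge150\varphi_k-142B-O(1)\ge\varphi_k-O(1)\ge k-O(1).$$
This proves (17), and with it (2).

The last assertion of the theorem follows because a thinning of a thinning is a thinning. □

Part (2) is proved using only the points $x_k$. So, up to thinning, any failure of density is already visible on one increasing sequence in $X$.

Many conditions on exponents are insensitive to thinning, and for these the theorem loses nothing. We give two illustrations. The case $d=1$ of the first is the necessity part of the theorem of Borwein and Erdélyi [4].

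**Corollary 10.** *Let $0<d\le1$, and let $X$ have positive $d$-dimensional Hausdorff measure. Then a strictly increasing exponent sequence that is complete on $X$ satisfies* (4).

*Proof.* Suppose that the series in (4) converges. It then converges also for the sequence $(\lambda_{\lceil k/M\rceil}/M)_k$, whose $M$th thinning is $\Lambda$. By Theorem 9(2), it suffices to show that $X$ carries every exponent sequence for which the series converges. For such a sequence $k/\lambda_k\to0$.

Frostman's lemma [10, Theorem 8.8] gives a nonzero measure $\omega$ on a compact subset of $\log(X\setminus\{0\})$ with $\omega(V)\le|V|^d$ for all intervals $V$. Let $A^d\ge4$. The numbers $\eta_k=k^{d-1}(A/\lambda_{\lceil k/2\rceil})^d$ are nonincreasing and summable. Since $\omega$ has no atoms, we can choose increasing points $t_k$ in its support with $\omega([t_{k-1},t_k])=\eta_k$ for all large $k$.

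For large $i\ne k$ we have $|t_k-t_i|^d\ge\min(|k-i|,i)\,\eta_{2i}$, and so
$$\Big(\frac{i}{\lambda_i|t_k-t_i|}\Big)^d\le\frac12\max\Big(1,\frac i{|k-i|}\Big). \tag{20}$$
The terms of $U_k$ with $i\ge2k$ vanish, and
$$U_k\le\frac2d\sum_{l=1}^k\log\frac kl+O(1)\le\frac{2k}d+O(1).$$
On the other hand, $\varphi_k\ge\lambda_{\lceil k/2\rceil}(k\eta_k/2)^{1/d}=2^{-1/d}Ak$ for large $k$. So (3) holds when $A$ is large. □

**Example 11.** Let $a,b>0$ and $X=\{1\}\cup\{\exp(-k^{-a}):k\ge1\}$. Then $(k^b)$ is complete on $X$ if $b<a+1$, and is not complete if $b>a+1$.

*Proof.* Consider $\lambda_k=ck^b$ with any $c>0$. Every increasing sequence in $\log X$ has $-i^{-a}\le t_{i-1}\le0$. If $b<a+1$, summation by parts gives $\varphi_k=O(\sum_{i\le k}i^{b-1-a})=o(k)$, so (3) fails.

If $b>a+1$, take $t_k=-(k+1)^{-a}$. Then $|t_k-t_i|\ge c'i^{-a-1}\min(|k-i|,i)$, so (20) holds with $d=1$ for large $i$. Hence $U_k=O(k)$, while $\varphi_k\ge c''k^{b-a}$, and (3) holds.

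Both conclusions hold for every $c$, so Theorem 9 applies. □

For a general set, Theorem 9 does not decide borderline cases such as $b=a+1$ above. We leave the following question open.

**Problem 12.** Is there an explicit refinement of (3) that characterizes completeness on every compact set with no thinning?

## 5. Self-Similar Sets

By a *self-similar Cantor set* we mean a nonempty compact set $X\subset[0,\infty)$ with
$$X=S_1(X)\cup\dots\cup S_q(X),\qquad q\ge2.$$
Here $S_a(x)=\rho_ax+b_a$ with $0<\rho_a<1$, and each $S_a(X)$ lies strictly to the left of $S_{a+1}(X)$. The images of $X$ under compositions of these maps are called *cylinders*.

The dimension $d$ of $X$ is determined by $\sum\rho_a^d=1$. The natural measure of a ball of radius $r\le1$ centered in $X$ is comparable to $r^d$; see [11].

**Proposition 13.** *If a self-similar Cantor set carries a thinning of an exponent sequence $\Lambda$, then it carries $\Lambda$.*

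*Proof.* Suppose that $X$ carries $\mu_k=M\lambda_{Mk}$ for some $M\in\mathbb N$, with points $t_k$ and associated quantities $\varphi_k,U_k$. Note that $k/\lambda_k\to0$.

*Step 1: $X$ carries $(\kappa\lambda_k)$ for some $\kappa$.* Let $r_k$ be the distance from $t_k$ to the nearest other point of the sequence. There is $c\in(0,1]$, independent of $k$, such that $\log(X\setminus\{0\})$ contains $2M$ points within $r_k/4$ of $t_k$ whose mutual distances are at least $cr_k$. To see this, map $2M$ fixed points of $X$ into a cylinder that contains $x_k$ and has diameter comparable to a small multiple of $r_k$.

Replace $t_0$ by $2M$ such points, and each $t_k$ with $k\ge1$ by $M$ such points. This gives an increasing sequence $(t'_p)$. For $k\ge1$, the cluster at $t_k$ has the indices $M(k+1)\le p<M(k+2)$. These indices satisfy $p\le3Mk$ and $\lambda_p\ge\mu_{k+1}/M$. Points in the clusters at $t_i$ and $t_k$, $i\ne k$, are at least $|t_k-t_i|/2$ apart.

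Take $\kappa=6M^2/c$, and form $\varphi'_p,U'_p$ with $(\kappa\lambda_p)$ and $(t_p')$. Let $p$ belong to the cluster at $t_k$, with $k\ge2$. The gaps between clusters give $\varphi'_p\ge\kappa\varphi_k/(2M)\ge3M\varphi_k$. The terms of $U'_p$ are bounded as follows.

- A term from the cluster at $t_i$, with $i\ge1$ and $i\ne k$, is at most the $i$th term of $U_k$.
- A term from the cluster at $t_k$ is at most the $i$th term of $U_k$, where $t_i$ is the nearest neighbor of $t_k$. Here we use $k\le2i$ and $\mu_i\le\mu_{k+1}$.
- The terms from the cluster at $t_0$ are bounded independently of $p$.

Thus
$$p+U'_p\le3Mk+2MU_k+O(1)\le3M\varphi_k+O(1)\le\varphi_p'+O(1).$$

*Step 2: removal of $\kappa$.* The points $x'_p=e^{t_p'}$ converge in $X$. Cylinders are relatively open, so there are arbitrarily small cylinders that contain all but finitely many of these points. Map such a cylinder onto $S_q(X)$ by an increasing similarity. If the cylinder is small enough, this multiplies all the distances $|t'_p-t'_{p'}|$ in the tail by at least $\kappa$. Replace the finitely many remaining points by points of $S_1(X)\setminus\{0\}$. The resulting sequence satisfies (3) for $\Lambda$. □

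This gives the Müntz theorem for these sets, with no regularity assumption on the exponents.

**Theorem 14.** *Let $X$ be a self-similar Cantor set and $\Lambda$ a strictly increasing exponent sequence. Then $\Lambda$ is complete on $X$ if and only if $X$ does not carry $\Lambda$.*

*Proof.* Let $M=10^4$. If $\Lambda$ is not complete, then $X$ carries $\Lambda^{[M]}$ by Theorem 9(1). By Proposition 13 it carries $\Lambda$.

Conversely, suppose that $X$ carries $\Lambda$. By Proposition 13 it carries $(\lambda_{\lceil k/M\rceil}/M)_k$, whose $M$th thinning is $\Lambda$. Theorem 9(2) now shows that $\Lambda$ is not complete. □

For regular exponents, the condition reduces to a series.

**Corollary 15.** *Let $X$ be a self-similar Cantor set of dimension $d$, and let $\lambda_k/k$ be positive and nondecreasing. Then $\Lambda$ is complete on $X$ if and only if* (4) *holds.*

*Proof.* Necessity is Corollary 10. For sufficiency, suppose that $X$ carries $\Lambda$. Put $\epsilon_j=2^j/\lambda_{2^j}$, which is nonincreasing, and $\Delta_l=t_{2^l}-t_{2^{l-1}}$. The series in (4) is at most $\sum_{j\ge0}\epsilon_j^d$.

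By (3), $\sum_{l=1}^j2^{l-j}\Delta_l/\epsilon_l\ge1/2$ for large $j$. So each large $j$ can be written as $l+i$ with $i\ge0$ and
$$l\in\mathcal L_i:=\{l\ge1:\Delta_l\ge2^{i/2}\epsilon_l/8\}.$$

Fix $i$. The open intervals with centers $t_{2^{l-1}}$ and radii $2^{i/2}\epsilon_l/16$, for $l\in\mathcal L_i$, are disjoint, because the radii are nonincreasing. Comparing with the natural measure of $X$ gives $\sum_{l\in\mathcal L_i}\epsilon_l^d\le C2^{-id/2}$. Since $\epsilon_{l+i}\le\epsilon_l$, summation over $i$ gives $\sum_j\epsilon_j^d<\infty$.

Hence, if (4) holds, $X$ does not carry $\Lambda$, and Theorem 14 applies. □

The series does not give the answer in general. The reason is that the exponents can be matched to the gaps of the set.

**Example 16.** There is a strictly increasing sequence of integers that satisfies (4) with $d=\log2/\log3$ and is not complete on the ternary Cantor set.

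*Proof.* For $h\ge1$, take the construction interval $[1-3^{-h},\,1-2\cdot3^{-h-1}]$. Split it into its $2^{m(h)}$ construction subintervals of relative level $m(h)$. List all these subintervals from left to right as $V_1,V_2,\dots$, and put $V_0=\{1/3\}$.

Let $\Delta_j=\operatorname{dist}(V_{j-1},V_j)$, so that $|V_j|\le\Delta_j\le1/3$. Set $\ell_j=1+\log(\Delta_j/|V_j|)$. The $h$th interval has $2^{i-1}$ gaps of relative length $3^{-i}$. Its contribution to $\sum_j(\Delta_j/\ell_j)^d$ is therefore at least
$$2^{-h-2}\sum_{i=1}^{m(h)}\big(1+(m(h)-i)\log3\big)^{-d}.$$
Since $d<1$, we can choose $m(h)$ so large that this exceeds $1$. Then $\sum_j(\Delta_j/\ell_j)^d=\infty$.

Let the $j$th block of $\Lambda$ consist of $n_j$ consecutive integers starting at $R_j=\lceil6n_j\ell_j/\Delta_j\rceil$. Here $n_j$ is a power of $2$, so large that $R_j$ exceeds all earlier exponents and
$$n_j\ge(n_1+\dots+n_{j-1})\log(1/\Delta_j).$$
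Indices $i$ in this block satisfy $i\le2n_j$ and $i/\lambda_i\le\Delta_j$. The block contributes at least a fixed multiple of $(\Delta_j/\ell_j)^d$ to the series in (4), so that series diverges.

Take $x_0=1/3$. As points for block $j$, take the left endpoints of the $n_j$ construction subintervals of $V_j$ of equal length. Note that $|t_k-t_i|\ge|x_k-x_i|$.

Let $k$ lie in block $j$. Later blocks contribute nothing to $U_k$, and earlier blocks contribute at most $n_j$. In block $j$, exactly $n_j2^{-l}$ points separate from $x_k$ at relative level $l$, and they are at distance at least $3^{-l}|V_j|$ from it. So block $j$ contributes at most $n_j(\ell_j-1+2\log3)$. Hence
$$k+U_k\le6n_j\ell_j\le R_j\Delta_j\le\varphi_k.$$
The Cantor set carries $\Lambda$, and Theorem 14 applies. □

## 6. Dot Product Kernels

Let $X\subset\mathbb R^n$ be compact, and put $E=\{|x|:x\in X\}$. Let $K$ be given by (1), with $\sum_ja_j(\max E)^{2j}<\infty$. For a finite signed measure $\nu$ on $X$,
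$$\iint K\,d\nu\,d\nu=\sum_\alpha a_{|\alpha|}\binom{|\alpha|}{\alpha}\Big(\int x^\alpha\,d\nu\Big)^2.$$
So $\mathcal H_K$ is dense in $C(X)$ if and only if the monomials with degrees in $J$ span a dense space. This is the argument of [1, Corollary 21]; see also [12].

If $0\in X$, density clearly requires $a_0>0$. We therefore assume below that $a_0>0$ or $0\notin X$. Let $\Lambda_0$ and $\Lambda_1$ be the increasing lists of the positive even and the positive odd elements of $J$.

**Theorem 17.** *Under these assumptions the following statements hold.*

(1) *If $\Lambda_0$ and $\Lambda_1$ are infinite and $E$ carries no thinning of either, then $\mathcal H_K$ is dense in $C(X)$.*

(2) *Let $E$ be a self-similar Cantor set and $X=\{x\in\mathbb R^n:|x|\in E\}$. Then $\mathcal H_K$ is dense in $C(X)$ if and only if $\Lambda_0$ and $\Lambda_1$ are infinite and $E$ carries neither.*

(3) *Let $n=1$, and let $X$ be a self-similar Cantor set. Then $\mathcal H_K$ is dense in $C(X)$ if and only if $J\setminus\{0\}$ is infinite and $X$ does not carry it.*

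*Proof.* (1) Every tail of an exponent sequence is termwise bounded by one of its thinnings. By Theorem 9(1), all tails of $\Lambda_0$ and $\Lambda_1$ are therefore complete on $E$.

Let $|\alpha|=\ell\ge1$. Approximate $r^\ell$ uniformly on $E$ by a sum $\sum c_jr^j$ over $j\in J$ with $j\ge\ell$ and $j\equiv\ell\pmod2$. Since $|x^\alpha|\le|x|^\ell$, the polynomial $\sum c_j|x|^{j-\ell}x^\alpha$ approximates $x^\alpha$ on $X$ equally well. Its terms are homogeneous with degrees in $J$.

Constants are available if $a_0>0$. If $0\notin X$, they can be approximated by the powers $|x|^j$ with $j\in\Lambda_0$. Weierstrass' theorem now gives density.

(2) Sufficiency follows from (1) and Proposition 13. For necessity, let $\Lambda$ be one of $\Lambda_0,\Lambda_1$, and suppose that it is finite or carried by $E$. We claim that some nonzero measure $\nu$ on $E\setminus\{0\}$ annihilates $1$ and all $r^\lambda$, $\lambda\in\Lambda$.

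This is clear if $\Lambda$ is finite. Otherwise, the sequence $\tilde\Lambda=(1,\lambda_1+1,\lambda_2+1,\dots)$ satisfies $\tilde\Lambda^{[2]}\ge\Lambda$. By Proposition 13 and Theorem 14, it is not complete on $E$. Multiplying an annihilating measure by $r$ proves the claim.

Place $\nu$ on a ray from the origin. On the opposite ray place $\nu$ if $\Lambda=\Lambda_0$, and $-\nu$ if $\Lambda=\Lambda_1$. The resulting nonzero measure on $X$ annihilates every monomial with degree in $J$.

(3) Sufficiency follows from Theorem 14. Necessity follows from the claim in the proof of (2), applied to $\Lambda=J\setminus\{0\}$. □

Theorem 17(3), together with Corollaries 10 and 15 and Example 16, proves all the assertions of Example 2. For general compact sets in $\mathbb R^n$ with $n\ge2$, we have obtained only the sufficient condition in Theorem 17(1).

## References

[1] D.-X. Zhou, "Density problem and approximation error in learning theory," *Abstract and Applied Analysis*, vol. 2013, Article ID 715683, 2013.

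[2] I. Steinwart, "On the influence of the kernel on the consistency of support vector machines," *Journal of Machine Learning Research*, vol. 2, pp. 67–93, 2002.

[3] C. A. Micchelli, Y. Xu, and H. Zhang, "Universal kernels," *Journal of Machine Learning Research*, vol. 7, pp. 2651–2667, 2006.

[4] P. Borwein and T. Erdélyi, "Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces," *Journal of the American Mathematical Society*, vol. 10, pp. 327–349, 1997.

[5] "Müntz approximation on compact sets of Lebesgue measure zero," preprint, arXiv:2612.27866, 2026.

[6] J. M. Almira, "Müntz type theorems I," *Surveys in Approximation Theory*, vol. 3, pp. 152–194, 2007.

[7] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *American Journal of Mathematics*, vol. 79, pp. 87–120, 1957.

[8] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *Journal of Mathematical Physics*, vol. 21, pp. 411–421, 1980.

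[9] P. W. Smith, "An improvement theorem for Descartes systems," *Proceedings of the American Mathematical Society*, vol. 70, pp. 26–30, 1978.

[10] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[11] J. E. Hutchinson, "Fractals and self similarity," *Indiana University Mathematics Journal*, vol. 30, pp. 713–747, 1981.

[12] W. Dahmen and C. A. Micchelli, "Some remarks on ridge functions," *Approximation Theory and Its Applications*, vol. 3, pp. 139–143, 1987.
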